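# SHARP BOUNDS ON THE BIAS OF RUBIN'S VARIANCE ESTIMATOR FOR A MEAN UNDER BAYESIAN IMPUTATION

Claude

*Autonomous unpublished manuscript*

Multiple imputation for a population mean is studied when the imputer may use any fixed prior on distributions, proper or improper, subject to an integrability condition. Biases are normalized for the nonresponse rate and measured uniformly over bounded reweightings of the imputer's model. The point estimator is required to have bias $o(1/r)$, where $r$ is the number of respondents. Under these conditions, the normal model with the prior of Kim (2004) is the only choice for which Rubin's variance estimator has relative bias $o(1/r)$. For nonnormal models we bound the bias from below by an index of nonnormality, and we construct a prior attaining the bound when the index is finite. For models of bounded, positive or count data the bound is asymptotically $2/r$, the size of the bias of the Bayesian bootstrap. A uniqueness result for replicated regression designs is also given.

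*Key words and phrases.* Bayesian bootstrap, characterization of normality, missing data, variance estimation.

**1. Introduction.** In multiple imputation [Rubin (1987)], the imputer completes the data several times from a posterior predictive distribution, and the analyst combines the complete sample analyses by a fixed formula. Since the formula is fixed, any correction of its small sample bias must come from the imputer's model and prior.

Let $Y_1,\dots,Y_n$ be independent with distribution $G$, mean $\mu(G)$ and variance $\sigma^2(G)\in(0,\infty)$. Response is independent of the $Y_i$, and we condition on the set of respondents. Let $\mathbf y_r$ denote the $r\ge2$ observed values, with mean $\bar y_r$ and sample variance $S_r^2$, and let $m=n-r\ge1$.

The sample is completed $M\ge2$ times, independently given $\mathbf y_r$. Each completed sample gives a mean and the usual estimator of its variance, namely the sample variance divided by $n$. Let $\hat\mu_M$ and $B_M$ be the average and the sample variance of the $M$ means, and let $W_M$ be the average of the $M$ variance estimators. Rubin's variance estimator is
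$$\hat V_M=W_M+(1+M^{-1})B_M .$$
We express its bias through the factor $\lambda(G)$ defined by
$$E_G(\hat V_M)-\operatorname{Var}_G(\hat\mu_M)=\omega\{\lambda(G)-1\}\frac{\sigma^2(G)}r,\qquad \omega=1-\frac{r(r-1)}{n(n-1)}. \tag{1}$$
Thus $\lambda(G)-1$ is a relative bias, normalized for the amount of nonresponse.

Schenker and Welsh (1988) justified Rubin's formula asymptotically in the normal linear model, and Kim (2004) found its exact bias there. For a mean, Kim's result is that the normal model with prior
$$\sigma^{a-4}\,d\mu\,d\sigma^2 \tag{2}$$
has $\lambda=(r-1)/(r-1-a)$. The conventional prior is $a=2$, and Kim proposed $a=0$. The calculation uses only two moments, so Kim's method is unbiased under every $G$.

Normal imputations are unsuitable for counts, amounts and bounded scores. It is therefore natural to ask whether some other Bayesian model, perhaps a nonparametric one, admits a correction like Kim's. We show that none does, even to order $1/r$, if the point estimator is to remain unbiased to that order and the bounds are to hold uniformly near the model. We also determine how much bias must remain.

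The earlier work on unbiased priors takes the parametric model as given. Hartigan (1965) and Meng and Zaslavsky (2002) studied priors whose posterior means are asymptotically or exactly unbiased. Sakai, Matsuda and Kubokawa (2024) described second-order unbiased priors by differential equations and gave an integrability condition for their existence. Von Hippel (2013) compared the priors (2) in small normal samples. Yang and Kim (2016) found the first-order bias of Rubin's formula for moment estimators under a parametric imputation model.

Our argument borrows the integration by parts that Diaconis and Ylvisaker (1979) used for conjugate priors, and it ends with an integrability condition. Here, however, neither a parametric family nor a prior density is available at the outset. The closest characterization of normality known to us is that of Kagan, Linnik and Rao (1965), which assumes a location family. Characterizations of normal mixtures among all exchangeable laws, such as those of Smith (1981) and Newman (2026), impose conditions on entire joint distributions.

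Section 2 defines the class of imputation methods and gives their bias. Section 3 contains the lower bound, and Section 4 shows that it is attained. Section 5 treats regression, and Section 6 discusses the scope of the results.

**2. Finite sample bias.** Write $Ff=\int f\,dF$. A prior is a nonzero measure $\Pi$ on the nondegenerate distributions $F$ with finite variance. A product $A_1\times\dots\times A_k$ of bounded Borel sets is called a *proper box* if
$$\int F(A_1)\cdots F(A_k)\,(1+Fy^2)\,\Pi(dF)<\infty. \tag{3}$$
A *Bayesian imputation method* is a rule, not depending on the order of the respondents, with the following properties.

[P1] There is a countable family of proper boxes such that $\Pi$-almost every $F$ gives positive probability to at least one of them. A sample is *covered* if some subsample, in some order, lies in one of these boxes.

[P2] For a covered sample, $F^*$ is drawn from the posterior, and the missing values are drawn independently from $F^*$.

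[P3] For any other sample, the imputed values have conditional mean $\bar y_r$ and are otherwise arbitrary.

By (3), the posterior exists and gives $Fy^2$ a finite mean for almost every covered sample. Every proper prior with $\int Fy^2\,d\Pi<\infty$ satisfies [P1] with all samples covered. Step [P3] allows for improper priors whose posterior sometimes fails to exist, as when all observed counts are zero.

Fix a set $\mathcal F$ carrying $\Pi$, which we call the imputer's model. Let $\mathcal G$ consist of all $G$ such that $dG/dF$ is bounded above and away from zero for some $F\in\mathcal F$. In particular, a model for counts is judged only on count data. We assume that the imputed values have finite second moments under each $G\in\mathcal G$.

LEMMA 2.1. *Suppose that the posterior mean of $\mu(F)$ is the sample mean for almost all covered samples of sizes $r$ and $r+1$. Then there is a symmetric statistic $s_r\ge0$, equal on covered samples to the posterior mean of $\sigma^2(F)$, such that almost everywhere*
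$$E(\hat\mu_M\mid\mathbf y_r)=\bar y_r,\qquad E(W_M+B_M\mid\mathbf y_r)=\{(1-\omega)S_r^2+\omega s_r\}/r. \tag{4}$$
*On covered samples the posterior variance of $\mu(F)$ is $s_r/r$. Whenever* (4) *holds almost surely under $G$,*
$$\lambda(G)=E_G(s_r)/\sigma^2(G). \tag{5}$$

Appendix A contains the proof.

Kim's method has $s_r=S_r^2$. The Bayesian bootstrap [Rubin (1981), Rubin and Schenker (1986)] has
$$s_r=(r-1)S_r^2/(r+1), \tag{6}$$
so that $r(\lambda-1)\to-2$. On a finite sample space it satisfies [P1]–[P3] with the improper Dirichlet prior whose parameters are all zero.

**3. A lower bound.** For $\theta=(\theta_1,\theta_2)$, define
$$F_\theta(dy)=\exp\{\theta_1y+\theta_2y^2-\Lambda(\theta)\}F(dy),$$
where $\Lambda(\theta)$ is the logarithm of the normalizing constant. The interior of the set on which $\Lambda$ is finite has the form $U_F=\{\theta:\theta_2<\theta^*\}$, with $0\le\theta^*\le\infty$. Our index of nonnormality is
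$$R(F)=\sup_{\theta_2<\theta^*}\ \sup_{\theta_1,\theta_1'}\ \frac{\sigma^2(F_{\theta_1,\theta_2})}{\sigma^2(F_{\theta_1',\theta_2})}. \tag{7}$$
It has the same value for all $F_\theta$ with $\theta\in U_F$.

LEMMA 3.1. *We have $R(F)=1$ if and only if $F$ is normal. If $R(F)<\infty$, then $F$ has support $\mathbb R$ and $Fe^{\epsilon y^2}<\infty$ for some $\epsilon>0$.*

Appendix B contains the proof.

Hence $R=\infty$ for bounded, positive and integer-valued variables, and for the $t$ and logistic distributions. For an intermediate case, let $F$ have density proportional to $e^{-y^2/2}h(y)$ with $1\le h\le K$. The density of $F_\theta$ is within a factor $K$ of a normal density whose variance depends only on $\theta_2$. Since a variance is a minimal mean squared deviation, $R(F)\le K^2$.

THEOREM 3.1. *Consider a Bayesian imputation method with prior $\Pi$, and a sequence of sample sizes with $n>r\to\infty$. Let $-2<a\le b<\infty$ and $\epsilon_r\to0$. Suppose that, for all $G\in\mathcal G$,*
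$$|E_G(\hat\mu_M)-\mu(G)|\le\epsilon_r\,\frac mn\,\frac{\sigma(G)}r \tag{8}$$
*and*
$$a-\epsilon_r\le r\{\lambda(G)-1\}\le b+\epsilon_r. \tag{9}$$
*Then*
$$R(F)\le\frac{2+b}{2+a}\qquad\text{for $\Pi$-almost every }F. \tag{10}$$
*If $a=b$, then $\Pi$ is carried by the normal distributions and is a multiple of* (2).

Appendix C contains the proof.

COROLLARY 3.1. *Suppose that a Bayesian imputation method satisfies* (8) *along a sequence, and put $\delta=\liminf r\sup_{G\in\mathcal G}|\lambda(G)-1|$.*

(i) *If $\delta=0$, then the model is normal and $\Pi\propto\sigma^{-4}d\mu\,d\sigma^2$.*

(ii) *For $\Pi$-almost every $F$,*
$$\delta\ge2\,\frac{R(F)-1}{R(F)+1}, \tag{11}$$
*where the right-hand side is $2$ if $R(F)=\infty$.*

(iii) *If $\Pi(R=\infty)>0$ and $r\sup_{\mathcal G}(\lambda-1)$ is bounded above, then $\limsup r\inf_{\mathcal G}(\lambda-1)\le-2$.*

For (i) and (ii) we may assume $\delta<2$, pass to a subsequence and take $b=-a=\delta$ in the theorem. If (iii) failed, then (9) would hold along a subsequence for some $a>-2$ and finite $b$, contradicting (10).

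Part (i) is the converse of Kim's result. By (iii), a Bayesian model for counts or positive amounts that satisfies (8) and has relative bias $O(1/r)$ must understate the variance for some distributions. To order $1/r$, the understatement is at least that of the Bayesian bootstrap. By (6), the constant 2 cannot be improved.

The reason for (10) can be seen informally for a prior with a smooth density $\rho$ on one family $\{F_\theta\}$. Condition (8) forces $\rho$ to be free of $\theta_1$, and then
$$r\{\lambda(F_\theta)-1\}\approx\frac{(\log\rho)'(\theta_2)}{\sigma^2(F_\theta)}-2 .$$
The prior can cancel the term $-2$ only to the extent that the variance is also free of $\theta_1$. The proof shows that the bias bounds themselves force an arbitrary prior to have a density along each such family.

**4. A prior attaining the bound.** Let $R(F)<\infty$, and put $v(\theta_2)=\sup_{\theta_1}\sigma^2(F_\theta)$. On the model $\{F_\theta:\theta\in U_F\}$, consider the prior
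$$\exp\Big\{(2+a)\int_0^{\theta_2}v(u)\,du\Big\}\,d\theta_1\,d\theta_2. \tag{12}$$
If all respondents have the same value, that value is imputed. When $F$ is normal, (12) is a multiple of (2).

THEOREM 4.1. *Let $-2<a\le b<\infty$ and $R(F)\le(2+b)/(2+a)$. Then* (12) *defines a Bayesian imputation method. For all $n>r>\max(1,b+1)$, all $M\ge2$ and every $G$ with finite positive variance, $\hat\mu_M$ is unbiased and*
$$\frac{r-1}{r-1-a}\le\lambda(G)\le\frac{r-1}{r-1-b}. \tag{13}$$

Appendix D contains the proof.

Thus (10) is necessary and sufficient for the model $\{F_\theta\}$ to carry a prior satisfying (8) and (9). In particular, the right-hand side of (11) is the smallest possible value of $\delta$ on this model.

**5. Extensions.** We now consider regression, where Kim's method has the property
$$E(\hat{\boldsymbol\beta}_M\mid\mathbf y_r)=\hat{\boldsymbol\beta}_r,\qquad E(W_M+B_M\mid\mathbf y_r)=\hat\sigma_r^2(X_r'X_r)^{-1}. \tag{14}$$
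Here the complete sample analysis is least squares. The quantities $X_r$, $\hat{\boldsymbol\beta}_r$ and $\hat\sigma_r^2$ are the design matrix, the coefficient estimator and the residual mean square of the respondents. Property (14) says that Rubin's rules with $M=\infty$ return the least squares analysis of the respondents.

Fix a $J\times p$ matrix $X$ of rank $p$ with nonzero rows $\mathbf x_j'$. Let the respondents consist of $L$ replicates of this design and the nonrespondents of $L'\ge1$ replicates. The imputer regards the replicates as independent vectors with distribution $F=F_1\otimes\dots\otimes F_J$. Each $F_j$ has mean $\mathbf x_j'\boldsymbol\beta$ and variance $\sigma^2>0$. Its shape is unrestricted and may vary with $j$. Conditions [P1] and [P2] are read with $A_i\subset\mathbb R^J$ and $|y|^2$ in place of $y^2$.

THEOREM 5.1. *Let a prior on this model satisfy* [P1]*, and let imputation follow* [P2]*. Suppose that, for every sufficiently large $L$ and some $L'$,* (14) *holds for almost all covered samples. Then every $F_j$ is normal for $\Pi$-almost every $F$, and $\Pi\propto\sigma^{-4}d\boldsymbol\beta\,d\sigma^2$.*

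Appendix E contains the proof.

**6. Discussion.** Kim obtained his prior by solving for two hyperparameters in a conjugate family. Corollary 3.1 shows that the same answer results when the model and the prior are both left free. An imputer who wants a nonnormal Bayesian model must accept a worst-case bias of order at least $1/r$, either in the point estimator or, in relative terms, in the variance estimator.

The reweightings in the definition of $\mathcal G$ cannot be omitted. The Poisson model with prior $d\mu/\mu$, with zeros imputed when only zeros are observed, has $s_r=\bar y_r$. It is exactly unbiased under Poisson sampling, but in general $\lambda(G)=\mu(G)/\sigma^2(G)$.

The lower bound concerns one prior used at infinitely many sample sizes. It does not cover priors that change with $r$, or resampling schemes tuned to the sample size, such as that of Kim (2002). We have not studied interval coverage, or what can be gained by allowing a bias of order $1/r$ in the point estimator.

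## APPENDIX A

PROOF OF LEMMA 2.1. Consider a covered sample. All expectations in this paragraph are conditional on $\mathbf y_r$ under the imputer's model. Let $\tau$ be the posterior variance of $\mu=\mu(F)$. Conditioning first on $F$ and then on $Y_{r+1}$ gives
$$\tau=E\{(Y_{r+1}-\bar y_r)(\mu-\bar y_r)\}=E\{(Y_{r+1}-\bar y_r)(\bar y_{r+1}-\bar y_r)\}=\frac{s_r+\tau}{r+1}.$$
Hence $\tau=s_r/r$. The mean $\bar y^*$ of the imputed values has expectation $\bar y_r$ and variance $\tau+s_r/m=ns_r/(rm)$, so $E(B_M)=ms_r/(nr)$. The centered sum of squares of a completed sample is
$$(r-1)S_r^2+\sum_j(Y_j^*-\bar y^*)^2+\frac{rm}n(\bar y^*-\bar y_r)^2,$$
with expectation $(r-1)S_r^2+ms_r$. Dividing by $n(n-1)$ and adding $E(B_M)$ gives (4).

For an uncovered sample, define $s_r$ by (4). It is nonnegative because $W_M\ge(r-1)S_r^2/\{n(n-1)\}=(1-\omega)S_r^2/r$. Finally, $\operatorname{Var}_G(\hat\mu_M)=\sigma^2(G)/r+M^{-1}E_G(B_M)$, and (5) follows. □

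## APPENDIX B

PROOF OF LEMMA 3.1. Put $V(\theta)=\sigma^2(F_\theta)=\partial_1^2\Lambda(\theta)$. If $R(F)=1$, then $\Lambda(\cdot,-1)$ is quadratic, so $F_{0,-1}$ is normal, and hence so is $F$. The converse is immediate.

Now let $R=R(F)<\infty$, so that $v/R\le V\le v$. For fixed $\theta_2$, the mean $\partial_1\Lambda$ has derivative bounded away from zero, and so takes every real value. Let $y_0$ be a support point of $F$. Along $\theta=(2uy_0,-u)$ we have $F_\theta(y-y_0)^2\to0$ as $u\to\infty$. Therefore
$$v(\theta_2)\to0\qquad\text{as }\theta_2\to-\infty. \tag{B.1}$$
Every real number is thus the mean of tilts with arbitrarily small variance, and so belongs to the support of $F$.

Since $\partial_1^2\Lambda\le v$, Chernoff's inequality shows that $F_{0,\theta_2}$ puts mass at most $2e^{-x^2/(2v)}$ at distance $x$ or more from its mean. Hence $F_{0,\theta_2}e^{uy^2}<\infty$ for $u<1/(2v)$. If $\theta^*<\infty$, it follows that
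$$v(\theta_2)\ge\frac1{2(\theta^*-\theta_2)}.$$
As $\partial_2\Lambda\ge V\ge v/R$, we then have $\Lambda(0,\theta_2)\to\infty$ as $\theta_2\uparrow\theta^*$. But $\Lambda(0,\theta_2)\le0$ for $\theta_2\le0$. Therefore $\theta^*>0$. □

Appendix D also uses the following consequence of $R<\infty$:
$$v(\theta_2)\to\infty\quad\text{as }\theta_2\uparrow\theta^*,\qquad\int_0^{\theta^*}v(u)\,du=\infty. \tag{B.2}$$
For finite $\theta^*$ this has just been shown. If $\theta^*=\infty$, choose $\theta_1$ so that $F_\theta$ has mean zero. For $K>0$ and $\theta_2>0$, comparison with the tail on the side of the sign of $\theta_1$ gives
$$F_\theta[-K,K]\le\frac{e^{-3\theta_2K^2}}{\min\{F(y\ge2K),F(y\le-2K)\}}.$$
Thus $\liminf_{\theta_2\to\infty}v(\theta_2)\ge K^2$ for every $K$, which proves (B.2).

## APPENDIX C

The proof of Theorem 3.1 needs two lemmas. The first converts bounds on bias into bounds that can be integrated against an improper prior.

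LEMMA C.1. *Let $h=\prod_{i\le d}f_i(Y_i)$, where the $f_i$ are Borel functions with values in $[0,1]$ and bounded supports. Let $N_r$ be a symmetric statistic such that $|E_GN_r|\le\kappa(1+Gy^2)$ whenever $dG/dF$ is bounded above and away from zero.*

(a) *For $r\ge2d$,*
$$|E_F(N_rh)|\le C\kappa(1+Fy^2)\prod_{i\le d}(Ff_i)^{1/2},$$
*where $C$ depends only on $d$ and the supports.*

(b) *Suppose that the hypothesis holds with fixed $\kappa$ along a sequence $r\to\infty$, and that $E_G|N_r|\le\kappa r(1+Gy^2)$ for the same $G$. Then $E_F(N_rh)-E_F(N_r)E_F(h)\to0$.*

PROOF. We may assume that every $\alpha_i=Ff_i$ is positive. Put $F_i=f_iF/\alpha_i$, and for $I\subset\{1,\dots,d\}$ put
$$T_I=\int N_r\,d\Big\{\bigotimes_{i\in I}(F_i-F)\otimes F^{r-|I|}\Big\}.$$
Then
$$E_F(N_rh)=\alpha_1\cdots\alpha_d\sum_IT_I. \tag{C.1}$$

For $-\alpha_i/(4d)\le u_i\le1/(4d)$, the distribution $G_u=F+\sum_iu_i(F_i-F)$ has a bounded density, at least $1/2$, with respect to $F$. Also $1+G_uy^2\le C(1+Fy^2)$. The function $u\mapsto E_{G_u}N_r$ is a polynomial of degree at most $r$, and its mixed derivative at zero in the variables of $I$ is $r(r-1)\cdots(r-|I|+1)T_I$.

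Bernstein's inequality states that a polynomial of degree at most $r$, bounded in absolute value by $K$ on $[-x,x']$, has derivative at zero bounded by $rK(xx')^{-1/2}$. Applying it in each variable gives
$$|T_I|\le C\kappa(1+Fy^2)\prod_{i\in I}\alpha_i^{-1/2}.$$
With (C.1), this proves (a).

For (b) we must show that $T_I\to0$ for nonempty $I$. By polarization, it suffices to show that $q^{(j)}(0)=o(r^j)$ for each $j\ge1$, where
$$q(z)=E_F\Big[N_r\prod_{i\le r}\{1+zf(Y_i)\}\Big],\qquad Ff=0,\quad|f|\le1.$$
Constants may now depend on $F$. For real $|x|\le1/2$ we have $|q(x)|\le C$. For complex $z=x+ix'$ with such an $x$,
$$|1+zf|^2\le(1+xf)^2(1+4x'^2),$$
so the additional hypothesis gives $|q(z)|\le Cr\exp(2rx'^2)$. Cauchy's estimate on circles of radius $r^{-1/2}$ yields $|q^{(j)}(x)|\le C_jr^{1+j/2}$ for $|x|\le1/4$ and $r\ge16$. This settles $j\ge3$. With $u=r^{-5/6}$, it also gives
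$$q(\pm u)=q(0)\pm uq'(0)+u^2q''(0)/2+O(1).$$
Hence $q'(0)=O(r^{5/6})$ and $q''(0)=O(r^{5/3})$. □

The second lemma is also used in Appendix E, so we let $y\in\mathbb R^J$ and $t(y)=(X'y,|y|^2)$. Tilts are defined by $F_\theta\propto e^{\theta't}F$, with $\theta_1\in\mathbb R^p$, and again $U_F=\{\theta_2<\theta^*\}$. Theorem 3.1 needs only $J=p=1$ and $X=1$.

A *test function* has the form $\Phi(F)=\varphi(Ff_1,\dots,Ff_d)$, with $\varphi$ smooth and the $f_i$ bounded and Borel. Define $D=(D_1,D_2)$ by $D(Ff)=\operatorname{Cov}_F(t,f)$ and the chain rule. For a product $h=\prod_{i\le d}f_i(Y_i)$ and every $r\ge d$,
$$D(E_Fh)=E_F\Big[h\sum_{i\le r}\{t(Y_i)-Ft\}\Big]. \tag{C.2}$$

Fix a box from [P1], and put $\psi(F)=\prod_{i\le k}F(A_i)^2$. Since the $A_i$ are bounded, $|D\psi|\le C\psi(1+F|y|^2)$. Call $h$ *admissible* if it has the form in Lemma C.1 and includes two copies of each of $1_{A_1},\dots,1_{A_k}$ among its factors. Such an $h$ vanishes on uncovered samples. By (3), the bound in Lemma C.1(a) is then $\Pi$-integrable.

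Let $c$ be a Borel function of $F$ with $|c|\le C(1+F|y|^2)$, and consider the identities
$$\int D_1(\psi\Phi)\,d\Pi=0,\qquad\int D_2(\psi\Phi)\,d\Pi=-\int c\,\psi\Phi\,d\Pi. \tag{C.3}$$
If either holds whenever $\psi\Phi=E_Fh$ with $h$ admissible, then it holds for all test functions. Indeed, linearity and truncation of the $f_i$ give all polynomial $\varphi$, and $C^1$ approximation on a cube gives the rest. Throughout, the integrands are dominated by a multiple of $\psi(1+F|y|^2)$.

LEMMA C.2. *Assume* (C.3).

(a) *For $\Pi$-almost every $F$ with $\psi(F)>0$, the function $\theta\mapsto c(F_\theta)$ agrees almost everywhere on $U_F$ with a function of $\theta_2$ alone.*

(b) *Suppose that $\Pi$ is carried by the normal distributions $F(dy)\propto e^{\eta't(y)}dy$, $\eta_2<0$, and that $\psi>0$ on this family. Then $\Pi$ has a density $\rho(\eta_2)$ with respect to $d\eta$, and $(\log\rho)'=c$ almost everywhere.*

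PROOF. We may assume $\int\psi\,d\Pi>0$. Let $F$ be random with law proportional to $\psi\Pi$, and put $\xi=-D\log\psi-(0,c)$. Both $F|y|^2$ and $\xi$ are integrable, and (C.3) becomes
$$E(D\Phi)=E(\xi\Phi). \tag{C.4}$$

Put $g_\theta(y)=\exp\{-|y|^4-\theta't(y)\}$ and $H_\theta=g_\theta F/Fg_\theta$. Uniformly for $\theta$ in a compact set,
$$H_\theta|y|^2\le C(1+F|y|^2). \tag{C.5}$$
To see this, choose $K_0$ so that, for all $K\ge K_0$, we have $g_\theta\ge e^{-2K^4}$ on $|y|\le K$ and $|y|^2g_\theta\le e^{-2K^4}$ on $|y|\ge2K$. Take $K^2=K_0^2+2F|y|^2$. Then $F(|y|\le K)\ge1/2$, and so $H_\theta|y|^2\le4K^2+2$.

Let $Q(H)=\prod_{i\le d}Hf_i$ with bounded $f_i$, and apply (C.4) to
$$\Phi_\epsilon(F)=\prod_{i\le d}\frac{F(g_\theta f_i)}{\epsilon+Fg_\theta}.$$
As $\epsilon\downarrow0$, we have $\Phi_\epsilon\to Q(H_\theta)$ boundedly and $D\Phi_\epsilon\to-\nabla_\theta Q(H_\theta)$. Moreover, $|D\Phi_\epsilon|\le C(H_\theta|t|+F|t|)$. By (C.5) and dominated convergence,
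$$-E\{\nabla_\theta Q(H_\theta)\}=E\{\xi\,Q(H_\theta)\}.$$
Multiply by $\chi\in C_c^\infty(\mathbb R^{p+1})$ and integrate by parts to obtain
$$\int E\big[Q(H_\theta)\{\nabla\chi(\theta)-\xi(F)\chi(\theta)\}\big]\,d\theta=0. \tag{C.6}$$
By the monotone class theorem, (C.6) holds for every bounded Borel $Q$.

Let $\Theta$ be independent of $F$ with standard normal density $w$, and put $H=H_\Theta$. Let $F^H_\theta$ be the probability measure proportional to $H/g_\theta$. It is defined for $\theta$ in a convex set $\Omega_H$, and $F=F^H_\Theta$. Define the nonzero, locally finite measure
$$\pi_H(d\theta)=P(\Theta\in d\theta\mid H)/w(\theta),$$
which is carried by $\Omega_H$. Condition on $H$ in (C.6), using a countable dense family of functions $\chi$. For almost every $H$, we obtain
$$\nabla\pi_H=-\xi(F^H_\theta)\,\pi_H \tag{C.7}$$
in the sense of distributions on $\mathbb R^{p+1}$, with a locally finite measure on the right.

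A measure whose gradient is a locally finite measure depends continuously on translations, locally in total variation. It is therefore the local total variation limit of its mollifications, and so has a density. The boundary of a convex set is Lebesgue null, so $\pi_H$ is carried by the interior $U$ of $\Omega_H$. This interior is $U_F+\Theta$, the product of $\mathbb R^p$ and an interval.

On $U$, the function $\Psi(\theta)=\psi(F^H_\theta)$ is smooth and positive, and $\nabla\log\Psi=D\log\psi$. By (C.7), the density $\rho=\pi_H/\Psi$ satisfies
$$\nabla\rho=(0,c(F^H_\theta))\,\rho .$$
Thus $\rho$ is a locally absolutely continuous function of $\theta_2$ alone. Since $c(F_\theta^H)$ is locally bounded on $U$, Gronwall's inequality shows that $\rho$ is either identically zero or everywhere positive. It is not zero. Hence $c(F^H_\theta)=(\log\rho)'(\theta_2)$ almost everywhere on $U$. As $F_\theta=F^H_{\Theta+\theta}$, this proves (a).

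In case (b), $H_\theta$ determines $\eta-\theta$. We may therefore take $Q(H_\theta)=\phi(\eta-\theta)$ in (C.6), with $\phi\in C_c^\infty$. Integration by parts and continuity at $\theta=0$ give $E\{\nabla\phi(\eta)\}=E\{\xi\phi(\eta)\}$. The law of $\eta$ thus satisfies (C.7) for the normal family. By the argument just given, it has density $\psi\rho(\eta_2)$ with $(\log\rho)'=c$. Dividing by $\psi$ proves (b). □

PROOF OF THEOREM 3.1. We first use (8). Put
$$N_r=(rn/m)\{E(\hat\mu_M\mid\mathbf y_r)-\bar y_r\}.$$
On covered samples this equals $r\{E(\mu\mid\mathbf y_r)-\bar y_r\}$, and by (8), $|E_GN_r|\le\epsilon_r(1+Gy^2)$. For admissible $h$, (C.2) gives
$$\int D_1(E_Fh)\,d\Pi=-\int E_F(N_rh)\,d\Pi.$$
The left-hand side is free of $r$, and the right-hand side tends to zero by Lemma C.1(a). This proves the first identity of (C.3).

Now let $h=\prod_{i\le d}f_i(Y_i)$, where $d\ge k$, $0\le f_i\le1$, and $f_i\le1_{A_i}$ for $i\le k$. Apply that identity to $\Phi=E_Fh/(\epsilon+\psi)$. As $\epsilon\downarrow0$, $D_1(\psi\Phi)$ tends to $D_1(E_Fh)$ and is dominated by $C\psi^{1/2}(1+Fy^2)$. By (3) and (C.2),
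$$\int E_F\{h(\bar y_d-\mu)\}\,d\Pi=0.$$
Since the $f_i$ and the box are arbitrary, the posterior mean of $\mu$ is the sample mean for almost all covered samples of every size. After a $\Pi$-null set is removed from $\mathcal F$, Lemma 2.1 applies under every $G\in\mathcal G$.

We next use (9). Redefine $N_r=(r-1)(s_r-S_r^2)$. By (5), $E_GN_r=\gamma_r(G)\sigma^2(G)$, where $\gamma_r=(r-1)(\lambda-1)$ is uniformly bounded. Since $s_r\ge0$, we also have $E_G|N_r|\le r\{\lambda(G)+1\}\sigma^2(G)$. Both parts of Lemma C.1 therefore apply.

On covered samples, the posterior mean of $Fy^2$ is $\bar y_r^2+(1+1/r)s_r$. Hence
$$E\Big\{\sum_{i\le r}(Y_i^2-Fy^2)\Bigm|\mathbf y_r\Big\}=(r-1)S_r^2-(r+1)s_r=-2s_r-N_r.$$
For admissible $h$, (C.2), Lemma C.1 and dominated convergence give
$$\int D_2(E_Fh)\,d\Pi=-\int(2+\gamma_r)\,\sigma^2\,E_Fh\,d\Pi+o(1).$$
A subsequence of $\gamma_r$ converges weakly in $L^2$ of the finite measure $\sigma^2\psi\Pi$. By (9), the limit $\gamma$ has a Borel version taking values in $[a,b]$ everywhere. Thus (C.3) holds with $c=(2+\gamma)\sigma^2$.

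By Lemma C.2(a), for almost every $F$ with $\psi(F)>0$,
$$(2+a)\,\sigma^2(F_{\theta_1,\theta_2})\le(2+b)\,\sigma^2(F_{\theta_1',\theta_2})$$
for almost all $(\theta_1,\theta_1',\theta_2)$ with $\theta_2<\theta^*$. By continuity this holds for all such triples. Letting the box run through the countable family in [P1] proves (10).

If $a=b$, then $\Pi$ is carried by the normal distributions, by Lemma 3.1. A box having positive probability under one normal distribution does so under all of them. Apply Lemma C.2(b) with $\eta=(\mu/\sigma^2,-1/(2\sigma^2))$ and $c=(2+a)\sigma^2$. It gives $\rho\propto\sigma^{2+a}$. Since $d\eta=\frac12\sigma^{-6}d\mu\,d\sigma^2$, the prior is a multiple of (2). □

## APPENDIX D

PROOF OF THEOREM 4.1. Write $R=R(F)$ and $V=\sigma^2(F_\theta)$. The function $v$ is locally bounded, because $v\le RV$. Fix a sample with $S_r^2>0$. The log likelihood relative to $F$ is
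$$\ell(\theta)=\theta_1\sum_iY_i+\theta_2\sum_iY_i^2-r\Lambda(\theta).$$
We have $\partial_1\ell=r(\bar y_r-\mu)$ and $\partial_1^2\ell=-rV\in[-rv,-rv/R]$. Thus $e^\ell$ has Gaussian tails in $\theta_1$ and $\mu$ grows at most linearly, locally uniformly in $\theta_2$. This justifies the operations under the integral sign below.

Put $\bar V=E(V\mid\theta_2,\mathbf y_r)$. Integrating $\partial_1e^\ell$ and $\partial_1^2e^\ell$ over $\theta_1$ gives
$$E(\mu\mid\theta_2,\mathbf y_r)=\bar y_r,\qquad\operatorname{Var}(\mu\mid\theta_2,\mathbf y_r)=\bar V/r. \tag{D.1}$$
Let $q(\theta_2)$ be the unnormalized marginal posterior density. Since $\partial_2\ell=\sum_iY_i^2-r(\mu^2+V)$, (12) and (D.1) give, almost everywhere,
$$(\log q)'=(r-1)S_r^2-\zeta,\qquad\zeta=(r+1)\bar V-(2+a)v. \tag{D.2}$$
From $\bar V\le v\le R\bar V$ and the assumed bound on $R$,
$$0<(r-1-b)\bar V\le\zeta\le(r-1-a)\bar V. \tag{D.3}$$

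By (B.1), $q$ decays exponentially as $\theta_2\to-\infty$. By (B.2), we have $(\log q)'\le-\zeta/2\le-1$ near $\theta^*$, and $q\to0$ there. Hence $q$ is integrable and vanishes at both ends of its domain. Integrating $q'$ and using (D.2), we obtain $E(\zeta\mid\mathbf y_r)=(r-1)S_r^2$. By (D.3),
$$\frac{r-1}{r-1-a}S_r^2\le s_r\le\frac{r-1}{r-1-b}S_r^2. \tag{D.4}$$
For a constant sample, $s_r=S_r^2=0$. By (D.1), the calculation of Appendix A gives (4) for every sample, with no exceptional set. Unbiasedness of $\hat\mu_M$ and (13) follow for every $G$.

It remains to verify [P1]. Let $k$ be the least integer exceeding $\max(1,b+1)$. Take all products of $k$ compact intervals with rational endpoints in which the first two intervals are disjoint. For $r\ge k$ these boxes cover exactly the nonconstant samples, and every $F_\theta$ gives positive probability to some of them.

The marginal density of $k$ observations with respect to $F^k$ is a convex function of $(\sum Y_i,\sum Y_i^2)$. It is finite on the open convex set where $S_k^2>0$, so it is continuous there and bounded on each box. By (D.1) and (D.4), the posterior mean of $F_\theta y^2$ is also bounded on each box. Hence (3) holds. □

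## APPENDIX E

PROOF OF THEOREM 5.1. Let $Y_i\in\mathbb R^J$ be the $i$th replicate, so that $r=LJ$ and $m=L'J$. Given $F$, the vectors $Z_i=(X'X)^{-1}X'Y_i$ are independent with mean $\boldsymbol\beta$ and covariance $\sigma^2(X'X)^{-1}$. Their average over the respondents is $\hat{\boldsymbol\beta}_r$.

The first part of (14) says that $E(\boldsymbol\beta\mid\mathbf y_r)=\hat{\boldsymbol\beta}_r$ for all large $L$. Put $s=E(\sigma^2\mid\mathbf y_r)$. The argument of Appendix A, applied to the $Z_i$, gives
$$\operatorname{Var}(\boldsymbol\beta\mid\mathbf y_r)=\frac sL(X'X)^{-1},\qquad E(B_M\mid\mathbf y_r)=\Big(\frac sL-\frac s{L+L'}\Big)(X'X)^{-1}.$$

The residual sum of squares is $\sum_i|Y_i-XZ_i|^2+\sum_i|X(Z_i-\bar Z)|^2$. Completing the sample increases these two sums by $L'(J-p)s$ and $L'ps$, respectively, in conditional expectation. Therefore
$$E(W_M\mid\mathbf y_r)=\frac{(r-p)\hat\sigma_r^2+ms}{(n-p)(L+L')}(X'X)^{-1}.$$
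The coefficient of $(X'X)^{-1}$ in $E(W_M+B_M\mid\mathbf y_r)$ is strictly increasing in $s$, and it equals $\hat\sigma_r^2/L$ when $s=\hat\sigma_r^2$. The second part of (14) thus gives $s=\hat\sigma_r^2$. It follows that
$$E\Big[\sum_{i\le L}\{t(Y_i)-Ft\}\Bigm|\mathbf y_r\Big]=\big(0,\ (r-p)\hat\sigma_r^2-(r+p)s\big)=(0,-2ps).$$
By (C.2), the identities (C.3) hold with $c=2p\sigma^2$.

For each $j$, we may use the version $c(F)=2p\operatorname{Var}_F(y_j)$ in Lemma C.2(a). The distribution $F_\theta$ is a product whose $j$th factor is proportional to $\exp(\mathbf x_j'\theta_1y+\theta_2y^2)F_j(dy)$. By the lemma and continuity, the variance of this factor is free of $\theta_1$. Since $\mathbf x_j\ne0$, we have $R(F_j)=1$, and so $F_j$ is normal. By [P1], this holds for $\Pi$-almost every $F$.

Finally, apply Lemma C.2(b) with $\eta=(\boldsymbol\beta/\sigma^2,-1/(2\sigma^2))$. It gives $\rho\propto\sigma^{2p}$. Since $d\eta=\frac12\sigma^{-2p-4}d\boldsymbol\beta\,d\sigma^2$, we obtain $\Pi\propto\sigma^{-4}d\boldsymbol\beta\,d\sigma^2$. □
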